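# Wholesale pricing in Cournot oligopoly: a short proof of the fixed point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier sets a wholesale price for identical Cournot retailers who have limited production capacities of their own. Inverse demand is affine, and the supplier knows only the distribution of its nonnegative intercept, which has finite mean. Leonardos and Melolidakis proved that, if this distribution is non-atomic and profitable trade is possible, every optimal profit margin is a fixed point of a translate of the mean residual life (MRL) function. They also proved that the optimal margin exists and is unique when this function is decreasing. We derive their theorem in full, for any number of retailers, from one elementary inequality that compares the supplier's profits at two margins. One substitution in the inequality gives the fixed point equation, and a second gives existence. The proof does not differentiate the supplier's payoff and uses neither continuity nor boundary limits of the MRL function. The fixed point equation is obtained without the non-atomicity assumption.

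## 1. Introduction

The cost that a Cournot firm faces is often a price chosen by another firm. When that upstream firm is uncertain about retail demand, it must weigh a higher margin against the risk of receiving no orders. Its expected profit need not be concave, so neither existence nor uniqueness of an optimal price can be taken for granted.

Leonardos and Melolidakis [2016] solve this pricing problem by means of the mean residual life (MRL) function of demand. Their main theorem, stated for two retailers in their Section 4 and for $n$ retailers in their Section 7, describes the optimal margin by a fixed point equation. The objective of the present paper is a simpler, self-contained proof of that theorem.

### 1.1. Model summary

The game has two stages. First, the supplier announces a price. Then demand is realized, and $n$ identical retailers decide how much to produce and how much to order. Inverse demand is affine with a nonnegative random intercept of finite mean. We consider the nontrivial case, in which some price gives the supplier a positive expected profit.

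### 1.2. Overview of results

Let $\pi(r)$ be the supplier's expected profit at margin $r$, up to a constant factor. Let $S(r)$ be the probability of trade and $\mu(r)$ the translated MRL function. Lemma 2 states that

$$\pi(r)-\pi(s)\ \ge\ S(s)\,(r-s)\,(\mu(s)-r)\qquad\text{for all } r,s\ge0 .$$

The main theorem, Theorem 1 below, follows from two choices of $r$.

- The choice $r=\frac12(s+\mu(s))$ shows that an optimal margin $s$ satisfies $s=\mu(s)$.
- If $\mu$ is decreasing, the choice $r=\mu(0)$ shows that no larger margin does better. The optimization thus takes place on a compact interval.

The same method gives two further known results. One is the bound $1-e^{-1}$ on the conditional probability of lost trade under decreasing MRL (Theorem 2). The other is the variant of Theorem 1 that assumes a finite second moment and a strictly decreasing ratio $\mu(r)/r$ (Proposition 1).

### 1.3. Related work

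The proof of Leonardos and Melolidakis [2016] begins by differentiating the expected profit, using dominated convergence and non-atomicity. It then studies the continuous function $\mu(r)-r$ at both ends of its domain. The left end requires three cases and a result of Hall and Wellner [1981], and the right end requires two cases. The intermediate value theorem gives a root, which is finally shown to be a maximizer.

The shortest earlier proofs that we know are those of Leonardos, Melolidakis and Koki [2017, Theorem 3.1] and Leonardos and Melolidakis [2018, Theorem 2.3]. They treat zero capacities and costs, and assume that $\mu(r)/r$ is strictly decreasing together with a tail condition. They too rely on the derivative of the profit, on continuity of the MRL function, and on an endpoint analysis that separates bounded from unbounded support. The proof below needs none of these three steps.

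Our ingredients are classical. Lemma 2 is the supporting line inequality for the convex function $r\mapsto\mathbb E(X-r)^+$, multiplied by $r$ and factored. A related estimate on the MRL function is used to locate fixed points in Leonardos and Melolidakis [2019, Lemma A.1]. Improving an objective by maximizing a lower bound that touches it is the minorization principle surveyed by Hunter and Lange [2004]. In particular, our midpoint step is a step of the method of Lloyd [1982] for a two-point quantizer with one point fixed at zero. Such quantizers, including their existence and uniqueness, are studied by Faugeras and Pagès [2021]. For the retailers' stage we use the standard comparison of marginal conditions; see von Mouche and Quartieri [2015] for general uniqueness results.

### 1.4. Outline

Section 2 defines the game and Section 3 solves its second stage. Section 4 contains the inequality and the main theorem. Section 5 treats lost trade, Section 6 discusses the assumptions, and Section 7 concludes. Lemma 2 is proved where it is stated. The other proofs are in Appendix A, and none relies on a result from the cited papers.

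## 2. The Model

We use the model of Leonardos and Melolidakis [2016], with one supplier and $n\ge2$ identical retailers.

1. The demand parameter $\alpha\ge0$ is random, with distribution $F$ and finite mean. The infimum and supremum of its support are $\alpha_L$ and $\alpha_H\le\infty$.
2. The supplier has unit cost $c>0$. Knowing only $F$, he chooses a margin $r\ge0$ and charges $w=r+c$.
3. The retailers observe $\alpha$ and $w$ and move simultaneously. Retailer $i$ produces $t_i\in[0,T]$ at zero cost and orders $q_i\ge0$, subject to $Q_i:=t_i+q_i\le\alpha$.
4. With $Q=\sum_iQ_i$, retailer $i$ earns $Q_i(\alpha-Q)-wq_i$. The supplier's payoff is $u^s(r)=r\,\mathbb E\sum_i q_i$.

Strategies are pure. We write

$$K:=(n+1)T+c,\qquad r_L:=\alpha_L-K,\qquad r_H:=\alpha_H-K,$$

so that $K=3T+c$ in a duopoly. For real $t$, the MRL function of $\alpha$ is

$$\mathrm m(t):=\begin{cases}\mathbb E(\alpha-t\mid\alpha>t),&\text{if }P(\alpha>t)>0,\\ 0,&\text{otherwise.}\end{cases}$$

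Throughout, "decreasing" means non-increasing. We call $F$ *DMRL* if $\mathrm m$ is decreasing on $[0,\infty)$.

## 3. The retailers' equilibrium orders

We solve the game backwards.

**Lemma 1.** *For every $\alpha\ge0$ and $w>0$, the second stage has exactly one Nash equilibrium. In it, every retailer chooses*

$$t^*=\min\Big\{T,\frac{\alpha}{n+1}\Big\},\qquad q^*=\frac{\big(\alpha-(n+1)T-w\big)^+}{n+1}.$$

Put $X:=\alpha-K$. When the retailers play this equilibrium, the supplier's payoff is

$$u^s(r)=\frac n{n+1}\,\pi(r),\qquad\text{where}\quad \pi(r):=r\,\mathbb E(X-r)^+ .$$

A margin is *optimal* if it maximizes $\pi$ on $[0,\infty)$. The function $\pi$ is continuous, because $|(X-r)^+-(X-s)^+|\le|r-s|$. It is positive exactly when $0<r<r_H$, so the nontrivial case is $r_H>0$. It also makes no difference whether margins are capped at $\alpha_H-c\ge r_H$, as they are in the original formulation.

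## 4. The supplier's optimal margin under demand uncertainty

### 4.1. Comparing two margins

Let $S(r):=P(X>r)$ and $\mu(r):=\mathrm m(r+K)$. By the definition of $\mathrm m$, we have $\mathbb E(X-r)^+=S(r)\mu(r)$.

**Lemma 2.** *For all $r,s\ge0$,*

$$\pi(r)-\pi(s)\ \ge\ S(s)\,(r-s)\,(\mu(s)-r).\tag{1}$$

*Proof.* Taking expectations in $(X-r)^+\ge(X-r)\mathbf 1_{\{X>s\}}$ gives

$$\mathbb E(X-r)^+\ \ge\ S(s)\,(\mu(s)+s-r).\tag{2}$$

Multiply by $r$ and subtract $\pi(s)=sS(s)\mu(s)$. ∎

In economic terms, if trade has positive probability at margin $s$, then every margin strictly between $s$ and $\mu(s)$ is strictly more profitable than $s$.

### 4.2. The fixed point characterization

For non-atomic $F$, the next statement is the main theorem of Leonardos and Melolidakis [2016], in both its duopoly and its $n$-retailer form.

**Theorem 1.** *In the model of Section 2, suppose that $r_H>0$.*

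*(a) **(Necessary condition.)** Every optimal margin $r^*$ lies in $(0,r_H)$ and satisfies*

$$r^*=\mathrm m(r^*+K).\tag{3}$$

*(b) **(Sufficient condition.)** If $F$ is DMRL, then an optimal margin $r^*$ exists and is the only solution of (3). Suppose in addition that $F$ has no atom at $\alpha_L$. Then*

$$r^*=\tfrac12\big(\mathbb E(\alpha)-K\big)\qquad\text{if }\ \mathbb E(\alpha)-\alpha_L\le r_L,$$

*and $r^*\in(r_L^+,r_H)$ otherwise.*

Inequality (1) also recovers the shape of the payoff, which the earlier proofs read from the sign of its derivative.

**Corollary 1.** *If $r_H>0$ and $F$ is DMRL, then the game has a unique subgame perfect equilibrium, given by (3) and Lemma 1. The payoff $u^s$ is strictly increasing on $[0,r^*]$ and strictly decreasing on $[r^*,r_H)$.*

## 5. How often trade is lost

A supplier who knew $\alpha$ would maximize $r(X-r)^+$, and would therefore sell exactly on the event $U=\{X>0\}$. The uninformed supplier sells nothing on $V=\{X\le r^*\}$. The following bound is also due to Leonardos and Melolidakis [2016], who prove it through the inversion formula that expresses $F$ in terms of $\mathrm m$. We obtain it by iterating (2).

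**Theorem 2.** *If $r_H>0$ and $F$ is DMRL, then $P(V\mid U)\le1-e^{-1}$. Equality holds when $\alpha$ is exponentially distributed.*

## 6. Discussion

**Atoms.** Part (a) of Theorem 1 applies to discrete and mixed beliefs, for which the payoff may have kinks. The gain in part (b) is smaller, since an atom in $(0,\alpha_H)$ makes $\mathrm m$ jump upwards and so violates the DMRL property. Part (b) does include a known demand $\alpha>K$. In that case $\mu(r)=(\alpha-K-r)^+$, and (3) gives the complete information margin $\frac12(\alpha-K)$.

**Monotonicity.** The existence argument uses only that $\mu$ is bounded on $[0,\infty)$. It therefore also covers every belief with bounded support. Alternatively, existence follows from a moment condition.

**Proposition 1.** *If $r_H>0$ and $\mathbb E(\alpha^2)<\infty$, then an optimal margin exists. If moreover $\mu(r)/r$ is strictly decreasing on $(0,r_H)$, then Theorem 1(b) holds without the DMRL assumption.*

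Our analysis of $\pi$ is equally valid for $K=0$. In that case, Theorem 1(a) and Proposition 1 give Theorem 3.1 of Leonardos, Melolidakis and Koki [2017]. Their proof invokes a theorem linking the moments of $\alpha$ to the limit of $\mathrm m(r)/r$, which is not needed here.

## 7. Conclusions

For identical retailers and affine demand, the fixed point characterization rests on a direct comparison of two margins. Whenever trade is possible at the current margin, the supplier gains by moving it towards the mean residual demand, so the two must agree at an optimum. Under decreasing MRL, the same comparison yields existence, and monotonicity yields uniqueness.

## Appendix A. Proofs

### A.1. Proofs of Section 3

**Proof of Lemma 1.** Since $w>0$, the unique cheapest way to release $Q_i$ is to take $t_i=\min\{Q_i,T\}$ and $q_i=(Q_i-T)^+$. Retailer $i$ thus chooses $Q_i\in[0,\alpha]$ to maximize $Q_i(\alpha-Q)-w(Q_i-T)^+$. This is concave in $Q_i$. By its left and right slopes, $Q_i$ is a best reply if and only if

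$$Q_i+w\mathbf 1_{\{Q_i>T\}}\ \le\ \alpha-Q\ \le\ Q_i+w\mathbf 1_{\{Q_i\ge T\}},$$

where the left inequality is waived if $Q_i=0$ and the right one if $Q_i=\alpha$.

If $Q_j<Q_i$ in an equilibrium, then the left inequality for $i$ and the right one for $j$ give

$$Q_i+w\mathbf 1_{\{Q_i>T\}}\le Q_j+w\mathbf 1_{\{Q_j\ge T\}}.$$

This is impossible, since $Q_j\ge T$ implies $Q_i>T$. Hence the equilibria are exactly the profiles with a common quantity $x\in[0,\alpha]$ satisfying

$$w\mathbf 1_{\{x>T\}}\ \le\ \alpha-(n+1)x\ \le\ w\mathbf 1_{\{x\ge T\}}.$$

No waiver is needed here, as the left inequality is automatic at $x=0$ and the right one at $x=\alpha$. Considering $x<T$, $x=T$ and $x>T$ in turn, we find the single solution

$$x=\begin{cases}\alpha/(n+1),&\text{if }\alpha<(n+1)T,\\ T,&\text{if }(n+1)T\le\alpha\le(n+1)T+w,\\ (\alpha-w)/(n+1),&\text{if }\alpha>(n+1)T+w.\end{cases}$$

Then $t^*=\min\{x,T\}$ and $q^*=(x-T)^+$ are as stated. ∎

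### A.2. Proofs of Section 4

**Proof of Theorem 1.** (a) Let $s$ be optimal. Since $r_H>0$, we have $\pi(s)>0$, so $s\in(0,r_H)$ and $S(s)>0$. With $r=\frac12(s+\mu(s))$, inequality (1) gives

$$0\ \ge\ \pi(r)-\pi(s)\ \ge\ \tfrac14\,S(s)\,(\mu(s)-s)^2 .$$

Hence $s=\mu(s)$.

(b) Let $M=\mu(0)$. For $s>M$ we have $\mu(s)\le M$, so (1) gives

$$\pi(M)-\pi(s)\ \ge\ S(s)\,(M-s)\,(\mu(s)-M)\ \ge\ 0 .$$

A maximizer $r^*$ of the continuous function $\pi$ on $[0,M]$ is therefore optimal, and by (a) it solves (3). There is no other solution, because solutions are nonnegative and $r-\mu(r)$ is strictly increasing on $[0,\infty)$.

Finally, suppose there is no atom at $\alpha_L$. For $r\le r_L$ we then have $X>r$ almost surely, so $\mu(r)=\mathbb E(X)-r$ and the equation $r=\mu(r)$ reads $r=\frac12\mathbb E(X)$. Hence $r^*=\frac12\mathbb E(X)$ if $\frac12\mathbb E(X)\le r_L$, which is the condition $\mathbb E(\alpha)-\alpha_L\le r_L$. Otherwise no solution is at most $r_L$, and (a) gives $r^*\in(r_L^+,r_H)$. ∎

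**Proof of Corollary 1.** The first claim combines Lemma 1 and Theorem 1. For the second, let $s\in[0,r_H)$. If $s<r<r^*$, then $\mu(s)\ge\mu(r^*)=r^*>r$. If $r^*<r<s$, then $\mu(s)\le r^*<r$. In both cases (1) gives $\pi(r)>\pi(s)$. Since $r^*$ is the unique maximizer, the claim follows. ∎

### A.3. Proofs of Sections 5 and 6

**Proof of Theorem 2.** Put $D(r):=\mathbb E(X-r)^+=S(r)\mu(r)$. For $0\le s\le r^*$ we have $\mu(s)\ge r^*$, and so $r^*S(s)\le D(s)$. For every integer $N\ge1$, inequality (2) then gives

$$D\Big(s+\frac{r^*}N\Big)\ \ge\ D(s)-\frac{r^*}N\,S(s)\ \ge\ \Big(1-\frac1N\Big)D(s).$$

Taking $N$ such steps from $s=0$ yields $D(r^*)\ge(1-1/N)^ND(0)$. Letting $N\to\infty$, we obtain

$$r^*S(r^*)=D(r^*)\ \ge\ e^{-1}D(0)\ \ge\ e^{-1}r^*S(0).$$

Thus $P(V\mid U)=1-S(r^*)/S(0)\le1-e^{-1}$.

If $\alpha$ is exponential with mean $\lambda$, then $\mu\equiv\lambda$ on $[0,\infty)$. Hence $r^*=\lambda$ and $S(r^*)/S(0)=e^{-1}$. ∎

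**Proof of Proposition 1.** Since $r(X-r)\le X^2/4$, we have

$$\pi(r)\le\tfrac14\,\mathbb E\big(X^2\mathbf 1_{\{X>r\}}\big)\longrightarrow0\qquad\text{as }r\to\infty.$$

As $\pi$ is continuous and somewhere positive, it attains its maximum. By Theorem 1(a), every maximizer solves (3).

All solutions of (3) lie in $(0,r_H)$, because $\mu\ge0$, $\mu(0)>0$, and $\mu(r)=0$ for $r\ge r_H$. If $\mu(r)/r$ is strictly decreasing on that interval, the solution is unique. The last paragraph of the proof of Theorem 1 uses only this uniqueness and part (a), so it applies unchanged. ∎

## References

Faugeras, O. P. and Pagès, G. [2021] Risk quantization by magnitude and propensity, arXiv:2105.13002.

Hall, W. J. and Wellner, J. A. [1981] Mean residual life, in *Statistics and Related Topics*, North-Holland, 169–184.

Hunter, D. R. and Lange, K. [2004] A tutorial on MM algorithms, *The American Statistician* **58**, 30–37.

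Leonardos, S. and Melolidakis, C. [2016] Endogenizing the cost parameter in Cournot oligopoly, arXiv:1601.07365.

Leonardos, S. and Melolidakis, C. [2018] A class of distributions for linear demand markets, arXiv:1805.06327 (version of March 2020).

Leonardos, S. and Melolidakis, C. [2019] On the mean residual life of Cantor-type distributions: Properties and economic applications, arXiv:1906.03443.

Leonardos, S., Melolidakis, C. and Koki, C. [2017] Monopoly pricing in a vertical market with demand uncertainty, arXiv:1709.09618 (version of June 2019).

Lloyd, S. P. [1982] Least squares quantization in PCM, *IEEE Transactions on Information Theory* **28**, 129–137.

von Mouche, P. and Quartieri, F. [2015] Cournot equilibrium uniqueness in case of concave industry revenue: A simple proof, *Economics Bulletin* **35**, 1299–1305.
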